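# Gain–Order Laws for Steady-State Learning in Output Regulation with Unknown Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to absolute constants, the cost of learning a steady-state input made of $n$ sinusoids with unknown frequencies in $[0,\Omega]$. The internal model is a stable single-input linear filter of order $m$ followed by a memoryless readout. Three laws are proved. First, suppose that a time-invariant filter with $m\ge2n$ is fixed in advance and a linear readout is then tuned to the true frequencies. The best worst-case robustness margin on an integrator plant is of order $\min\{1,m/n^2\}$. Second, for a time-invariant filter and an arbitrary nonlinear readout, the least peak gain from the plant's error signals to the estimation error is of order $\Omega(n^2/m+\log n)$ when $4n\le m\le8e^{\sqrt n}$. Third, a periodic filter of order $8n$ reduces this gain to order $\Omega\log n$, which is optimal among all time-varying linear filters of order at most $8e^{\sqrt n}$. For minimum-phase nonlinear plants of relative degree one, it gives global regulation with a feedback gain logarithmic in $n$. The periodic filter is found by a probabilistic argument, and the readouts are not claimed to be efficiently computable.

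## I. Introduction

A regulator that drives the tracking error to zero must reproduce the steady-state input of the plant [1]. When the frequencies of that input are unknown, a large part of the literature uses one architecture. The control is passed through a fixed stable filter $\dot\eta=M\eta+Nu$, and the steady-state input is read from $\eta$. The canonical internal model uses a linear readout with adapted coefficients [2], [3]. The generic internal model uses a fixed nonlinear readout [4], [5]. The same structure appears in reservoir computing [6].

Wang, Guay, and Braatz [7] made the nonlinear readout constructive for output feedback systems by learning it from a Hankel matrix of filter states; see also [8]. For $n$ sinusoids their filter has order $4n$, and it is only required to be Hurwitz. Regulation follows once the stabilizer dominates the gain of the internal model.

These results leave open how large that gain must be. The question matters because polynomial nonlinearities turn a few exogenous frequencies into many. Over-parameterization is known to reduce noise amplification in adaptive disturbance rejection [9]. To our knowledge, however, no lower bound valid for all filters has been available, so the number of extra states needed was unknown.

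This article establishes the following laws for $n\ge2$. The quantities are defined in Section II.

| Filter and readout | Quantity | Optimal value | Range |
|---|---|---|---|
| Time-invariant, tuned linear readout | Inverse robustness margin, integrator plant | $\asymp1+n^2/m$ | $m\ge2n$ |
| Time-invariant, any readout | Internal model gain | $\asymp\Omega(n^2/m+\log n)$ | $4n\le m\le8e^{\sqrt n}$ |
| Time-varying, any readout | Internal model gain | $\asymp\Omega\log n$ | $8n\le m\le8e^{\sqrt n}$ |

At the orders used in [2], [3], [7], [8], the gain therefore grows at least linearly in $n$ for every choice of filter. A margin independent of $n$ requires about $n^2$ states. Placing all poles at $-\Omega$ attains both time-invariant laws. Periodic modulation of $N$ removes the term $n^2/m$, and at order $8n$ it lowers the gain from order $n$ to order $\log n$. The lower bounds do not cover regulators that retune the filter itself or use a different architecture, such as [10], [11].

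Several tools come from other fields. The ratio $n^2/m$ is familiar from the work of Erdős and Turán [12] and Halász [13] on polynomials with prescribed zeros, and Lemma 4 adapts the product construction of [13]. Related reproducing filters are used in statistics [14]. The readout is McShane's extension [15], used for regulation in [5]. The logarithmic lower bound combines Maurey's sampling method [16] with the continuous Dolph–Chebyshev window. The periodic filter is a leaky form of the random demodulator [17], analyzed by a net argument as in [18]. That Fourier-sparse inputs are difficult for time-invariant networks was observed, through sufficient conditions, in [19].

Section II formulates the problem and proves the preliminary lemmas. Section III contains the main results, Section IV gives examples, and Section V concludes.

**Notation:** $C$ and $c$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. The symbol $\|\cdot\|_\infty$ is the supremum norm of a signal or the $H^\infty$ norm of a transfer function, the latter being infinite outside $H^\infty$. For a transfer function $G$, $\|G\|_1$ is the total variation of its impulse response measure, including direct feedthrough. Rescaling time normalizes $\Omega$, and **all proofs take $\Omega=1$**.

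## II. Problem Formulation and Preliminaries

### A. System Model and Problem Formulation

Consider the error system
$$
\dot z=f(z,e,t),\qquad \dot e=b\,(u-w(t))+g(z,e,t). \tag{1}
$$
Here $e\in\mathbb R$ is measured, $b\ge b_0>0$ is an unknown constant, and $f,g$ are continuous and locally Lipschitz in $(z,e)$. The steady-state input $w$ is an unknown element of
$$
\mathbb U_n=\Big\{\sum_{j=1}^nA_j\cos(\omega_jt+\varphi_j):\ A_j,\varphi_j\in\mathbb R,\ 0\le\omega_j\le\Omega\Big\},\qquad n\ge2 .
$$
For relative degree one, (1) is the system of [7] in error coordinates. For higher relative degree, it is the subsystem to which [7] attaches the internal model, with the virtual control $\hat x_2$ in the role of $u$.

An *internal model of order $m$* is a system
$$
\dot\eta=M(t)\eta+N(t)u,\qquad \hat w=\chi(t,\eta),\qquad \eta\in\mathbb R^m. \tag{2}
$$
The functions $M,N,\dot N$ are bounded and continuous on $\mathbb R$, and the transition matrix $\Phi(t,\tau)$ is uniformly exponentially stable. The readout $\chi$ is arbitrary. For a bounded input $u$, let $\eta[u]$ be the unique solution that is bounded on $\mathbb R$.

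Whatever the stabilizer, solutions of (1) satisfy $u=w+(\dot e-g)/b$. Accordingly, call $y=(y_1,y_2)$ *admissible* if $y_1,\dot y_1,y_2$ are bounded and continuous, and write
$$
\Lambda y=\dot y_1+\Omega y_2,\qquad \|y\|=\max\{\|y_1\|_\infty,\|y_2\|_\infty\}.
$$

**Definition 1.** The *gain* of (2) is the least $\kappa$ such that
$$
\big|\chi\big(t,\eta[w+\Lambda y](t)\big)-w(t)\big|\le\kappa\|y\| \tag{3}
$$
for all $t$, all $w\in\mathbb U_n$, and all admissible $y$. It is infinite if no such $\kappa$ exists.

For $y=0$, (3) is the internal model property. For $y\ne0$, $\kappa$ is the constant that a small-gain design must dominate.

Adaptive and Hankel-based designs become linear in $\eta$ when their estimates are frozen at the true values. For constant $(M,N)$, a row vector $\theta$ is *tuned* to $\omega_1,\dots,\omega_n$ if
$$
T(s)=\theta(sI-M)^{-1}N\quad\text{satisfies}\quad T(i\omega_j)=1,\quad j=1,\dots,n .
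$$
With a linear plant $e=P(s)(u-w)$ and the control $u=\theta\eta-K(s)e$, the sensitivity and complementary sensitivity are
$$
S_c=\frac{1-T}{1-T+PK},\qquad T_c=1-S_c .
$$

**Definition 2.** The *index* of this loop is
$$
J=\max\{\Omega\|S_c/s\|_\infty,\ \|sT_c\|_\infty/\Omega\}.
$$

**Remark 1.** For $P=1/s$, the two terms are the normalized gains from an input disturbance to $e$ and from sensor noise to $u$. The identity $S_c+T_c=1$ gives $J\ge1/2$ and $\|S_c\|_\infty,\|T_c\|_\infty\le1+J$. Thus $1/J$ is, within absolute factors, the normalized coprime factor stability margin for the weighted plant $\Omega/s$.

**Problem 1.** Determine the following quantities.

- $\kappa_{\rm TI}(n,m)$: the infimum of the gain over internal models of order $m$ with constant $(M,N)$.
- $\kappa_{\rm TV}(n,m)$: the same infimum over all internal models of order $m$.
- $J^*(n,m)=\inf_{(M,N)}\sup_{\omega_1,\dots,\omega_n\in[0,\Omega]}\inf_{\theta,k}J$, where $P=1/s$, $K=k$ is constant, and $\theta$ is tuned.

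### B. Linear and Nonlinear Readouts

For a row vector $\theta$, put $h_\theta(\tau)=\theta\Phi(0,\tau)N(\tau)$ for $\tau\le0$. Integration by parts gives
$$
\theta\,\eta[\Lambda y](0)=\int y_1\,d\mu_\theta+\int_{-\infty}^0y_2h_\theta\,d\tau, \tag{4}
$$
where $\mu_\theta=h_\theta(0)\delta_0-h_\theta'\,d\tau$ is a finite measure on $(-\infty,0]$. The functional (4) has norm
$$
\mathcal N(\theta)=\|\mu_\theta\|+\|h_\theta\|_{L^1}.
$$
For constant $(M,N)$, this equals $\|sT\|_1+\|T\|_1$.

**Lemma 1.** *Suppose that (2) has finite gain $\kappa$. For any $n$ frequencies in $[0,1]$, there is a $\theta$ with $\mathcal N(\theta)\le\kappa$ such that $\theta\eta[v](0)=v(0)$ for every $v\in\mathbb U_n$ with those frequencies. Moreover, $\kappa\ge1$.*

*Proof.* Give the space $X=\{\eta[\Lambda y](0):y\text{ admissible}\}$ the quotient norm induced by $\|y\|$. It contains every $\eta[v](0)$, as the choice $y=(0,v)$ shows.

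Suppose that $\eta[v](0)=\eta[\Lambda y](0)$. Applying (3) to the pairs $(v,0)$ and $(0,y)$ gives $|v(0)|\le\kappa\|y\|$. For fixed frequencies the signals $v$ form a linear space. Hence $\eta[v](0)\mapsto v(0)$ is a well-defined linear functional of norm at most $\kappa$ on a subspace of $X$. The Hahn–Banach theorem extends it to $X$, and any further linear extension to $\mathbb R^m$ is the required $\theta$.

Finally, $v=\cos t$ gives $1=\int\sin\tau\,d\mu_\theta\le\kappa$. ∎

**Lemma 2.** *Let $|\cdot|_*$ be a seminorm on $\mathbb R^m$ such that, for all $t$, all $w,w'\in\mathbb U_n$, and all admissible $y$,*
$$
|w(t)-w'(t)|\le|\eta[w-w'](t)|_*,\qquad |\eta[\Lambda y](t)|_*\le\kappa\|y\|. \tag{5}
$$
*Then the readout*
$$
\chi(t,\eta)=\inf_{w\in\mathbb U_n}\big\{w(t)+|\eta-\eta[w](t)|_*\big\} \tag{6}
$$
*has gain at most $\kappa$. It is measurable in $t$ and $1$-Lipschitz in $\eta$ for $|\cdot|_*$. It is time-invariant, or periodic, if the filter is.*

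*Proof.* The first inequality in (5) shows that $\chi(t,\eta[w](t))=w(t)$. An infimum of $1$-Lipschitz functions that is finite at one point is finite everywhere and $1$-Lipschitz. The second inequality now gives (3). The function (6) is upper semicontinuous in $t$, and the last claim follows from the shift invariance of $\mathbb U_n$. ∎

### C. Interpolation with a Single Repeated Pole

Put $\zeta=(1-s)/(1+s)$, and write $\zeta=e^{i\vartheta}$ when $s=i\omega$. The band $|\omega|\le1$ becomes $|\vartheta|\le\pi/2$, and $s=\infty$ becomes $\vartheta=\pi$. Let $\partial$ denote differentiation in $\vartheta$.

If $S$ is a real polynomial in $\zeta$ of degree at most $m$ with $S(-1)=1$, then $T=1-S$ is strictly proper with denominator $(s+1)^m$. It is therefore a linear readout of any controllable pair $(M,N)$ with that characteristic polynomial.

**Lemma 3.** *Suppose that such an $S$ satisfies $|S|\le1$, $|\partial S|\le B$, and $|\partial^2S|\le B^2$ on the circle, with $B\ge1$. Then $\|T\|_1+\|sT\|_1\le CB$.*

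*Proof.* We use the Carlson–Beurling inequality: the inverse Fourier transform of $G\in H^1(\mathbb R)$ has $L^1$ norm at most $C\|G\|_{L^2}^{1/2}\|G'\|_{L^2}^{1/2}$. Since $|T(i\omega)|\le\min\{2,2B/|\omega|\}$ and $|dT/d\omega|\le2B/(1+\omega^2)$, it gives $\|T\|_1\le CB^{3/4}$.

Let $G(\omega)=i\omega T(i\omega)$, and let $\sigma(x)$ be the value of $S$ at $\omega=1/x$. Then $|\sigma'|\le2B$, $|\sigma''|\le CB^2$, and $G=-i\int_0^1\sigma'(tx)\,dt$. Consequently,
$$
|G(\infty)|\le2B,\qquad |G-G(\infty)|\le CB^2/|\omega|,\qquad |G'|\le CB^2/\omega^2 .
$$
For $|\omega|\le2B$ we also have $|G|\le2|\omega|$ and $|G'|\le CB/|\omega|$.

Take a smooth dyadic partition of unity $\{\psi_j\}_{j\in\mathbb Z}$, with $\psi_j$ supported in $2^{j-1}B\le|\omega|\le2^{j+1}B$. The Carlson–Beurling inequality bounds the contribution of $\psi_jG$ by $C2^{j/2}B$ for $j<0$. It bounds that of $\psi_j(G-G(\infty))$ by $C2^{-j}B$ for $j\ge0$. What remains is $G(\infty)\sum_{j\ge0}\psi_j$. This sum is one minus a dilated bump function, so it contributes at most $CB$. Adding the bounds proves the lemma. ∎

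**Lemma 4.** *Let $\omega_1,\dots,\omega_q\in[0,1]$ and $m\ge2q$. Each of the following bounds is met by some real strictly proper $T$ with denominator $(s+1)^m$ and $T(i\omega_j)=1$ for all $j$:*

*(a) $\|T\|_\infty+\|sT\|_\infty\le C(1+q^2/m)$;*

*(b) $\|T\|_1+\|sT\|_1\le C(q^2/m+\log2q)$.*

*Proof.* Let $C_0$ be a large absolute integer. If $m\le C_0q$, take
$$
S=\prod_{j=1}^q\frac{s^2+\omega_j^2}{(s+1)^2}.
$$
This is a polynomial of degree $2q$ in $\zeta$ with $|S|\le1$ on the circle. Bernstein's inequality gives the hypotheses of Lemma 3 with $B=2q$, and both bounds follow.

We may now assume that $C_0q\le m\le C_0q^2$, since a solution for one order serves for all larger orders.

*Step 1: one zero.* Set $\ell=\lfloor m/(8q)\rfloor\ge2$ and
$$
F(\vartheta)=\Big(\frac{\sin(\ell\vartheta/2)}{\ell\sin(\vartheta/2)}\Big)^4 .
$$
By the Fejér–Riesz theorem, $1-F=|h|^2$ for a real polynomial $h$ of degree at most $2\ell$ with no zeros in the open disc and $h(0)>0$. Note that $h(1)=0$ and $|h|\le1$.

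For $|\vartheta|\le\pi$ we have $1-F\ge c\min\{1,\ell^2\vartheta^2\}$ and $F\le C(\ell\vartheta)^{-4}$. Thus $\log|h|$ has $L^1$ norm at most $C/\ell$. For $|\vartheta|\ge\pi/16$, its derivatives up to order three are at most $C/\ell$.

Split $\log|h|$ into a part supported in $|\vartheta|\le\pi/8$ and a part with $C^3$ norm at most $C/\ell$. The function $\log h$ is the Herglotz integral of $\log|h|$. For the first part, the kernel is smooth on $|\vartheta|\ge\pi/4$. For the second, the Herglotz integral maps $C^3$ boundedly into $C^2$. Hence $\log h$ has $C^2$ norm at most $C/\ell$ on $|\vartheta|\ge\pi/4$.

*Step 2: all zeros.* Let $\pm\vartheta_j$ correspond to $\mp\omega_j$. Define $H$ as
$$
\prod_{j=1}^qh(\zeta e^{i\vartheta_j})\,h(\zeta e^{-i\vartheta_j}),
$$
divided by its value at $\zeta=-1$. Then $H$ is real, has degree at most $m/2$, and vanishes at the interpolation points.

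Let $\mathcal I=\{|\vartheta-\pi|\le\pi/4\}$. By Step 1, with $A=Cq^2/m$, the first two derivatives of $\log H$ are bounded by $A$ on $\mathcal I$, and $|H|\le e^A$ on the whole circle. Since $\log|H|$ is even about $\pi$ and vanishes there,
$$
\log|H|\le A(\vartheta-\pi)^2/2\quad\text{on }\mathcal I .
$$

*Step 3: attenuation.* Put
$$
S=\Big(\frac{1-\zeta}2\Big)^DH,
$$
with $D=\lceil32A\rceil$ for (a) and $D=\lceil32A+64\log m\rceil$ for (b). For large $C_0$ we have $D\le m/2$, so $\deg S\le m$.

Because $|(1-\zeta)/2|\le e^{-(\vartheta-\pi)^2/8}$ for $0\le\vartheta\le2\pi$, we have $|S|\le1$ on $\mathcal I$ and $|S|\le e^{-D/32}$ off $\mathcal I$. Differentiating $\log S$ gives $|\partial S|\le CD$ and $|\partial^2S|\le CD^2$ on $\mathcal I$.

It follows that $|sT|\le CD$ on $\mathcal I$. Off $\mathcal I$, $|\omega|\le3$ and $|T|\le2$. This proves (a).

For (b), Bernstein's inequality gives $|\partial^jH|\le m^je^A$. Off $\mathcal I$, the first two derivatives of $S$ are therefore at most $Cm^2e^{-D/32}\le C$. Lemma 3 applies with $B=CD$, and $\log m\le C\log2q$. ∎

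## III. Main Results

### A. Robustness after Perfect Learning

The first theorem allows both the readout and the stabilizer to depend on the true frequencies. Only the filter is fixed in advance.

**Theorem 1.** *Let $m\ge2n$.*

*(a) For every constant $(M,N)$ of order $m$ with $M$ Hurwitz, there is an interval $I\subset[\Omega/2,\Omega]$ of length $n\Omega/(50m)$ with the following property. Let $\theta$ be tuned to any $n$ distinct frequencies in $I$. Let $PK$ be any nonzero real rational function with $n_0$ finite zeros, where $n\ge6(n_0+1)$. Then*
$$
J\ge\frac{n^2}{9000\,m}.
$$

*(b) $J^*(n,m)\asymp1+n^2/m$. The upper bound is attained by any controllable filter with characteristic polynomial $(s+\Omega)^m$.*

*Proof.* (a) The idea is to place the frequencies where the filter has few poles.

*Step 1: choice of the interval.* Let $\delta=n/(100m)$. For $x\in\mathbb R$ and $\lambda\in\mathbb C$, define
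$$
V_x(\lambda)=\frac12\log\frac{(|\operatorname{Re}\lambda|+2\delta)^2+(x-\operatorname{Im}\lambda)^2}{(|\operatorname{Re}\lambda|+\delta)^2+(x-\operatorname{Im}\lambda)^2}.
$$
Then $0\le V_x\le\log2$ and $\int_{\mathbb R}V_x(\lambda)\,dx=\pi\delta$. By averaging, some $x\in[5/8,7/8]$ satisfies
$$
\sum_{\lambda\in\operatorname{spec}M}V_x(\lambda)\le4\pi\delta m<0.126\,n, \tag{7}
$$
with eigenvalues counted by multiplicity. Take $I=[x-\delta,x+\delta]$. For $\omega\in I$,
$$
V_x(i\omega)\ge\tfrac12\log\tfrac52>0.458. \tag{8}
$$

*Step 2: two nonnegative harmonic functions.* Assume that $J<\infty$. In the closed right half-plane, $|sS_c|\le|s|+J$ and $|T_c|\le1+J|s|$. Hence
$$
f_1=\frac{sS_c}{\sqrt2\,(s+J)},\qquad f_2=\frac{T_c}{\sqrt2\,(1+Js)}
$$
have modulus at most one there. Put $\sigma_1=2J$ and $\sigma_2=1/(2J)$. Since $|S_c(\sigma_1)|\ge1/2$ and $|T_c(\sigma_2)|\ge1/2$, we have $|f_j(\sigma_j)|\ge1/(3\sqrt2)$.

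Obtain $F_j$ from $f_j$ by reflecting its right half-plane zeros across the imaginary axis. Then $|f_j|\le|F_j|\le1$ in the right half-plane. The functions $h_j=-\log|F_j|$ are harmonic and nonnegative in the open right half-plane, and $h_j(\sigma_j)<3/2$.

Let $s_1=\delta+ix$ and $s_2=2\delta+ix$. Harnack's inequality gives
$$
h_j(s_j)\le\frac{|s_j+\sigma_j|^2}{\sigma_j\operatorname{Re}s_j}\,h_j(\sigma_j).
$$
Here $|s_j|\le1$, and $(1+\sigma_j)^2/\sigma_j\le8J$ because $J\ge1/2$. Therefore
$$
h_1(s_1)+h_2(s_2)\le18J/\delta . \tag{9}
$$

*Step 3: counting zeros and poles.* Factoring $F_1/F_2$ shows that
$$
h_1(s_1)-h_1(s_2)+h_2(s_2)-h_2(s_1)=\sum_{\rm zeros}V_x-\sum_{\rm poles}V_x, \tag{10}
$$
where the sums run over the finite zeros and poles of
$$
\frac{f_1}{f_2}=\frac{s(1+Js)(1-T)}{(s+J)\,PK}.
$$
Cancellations do not change the right side of (10). Before cancellation, the zeros include the $n$ points $i\omega_j$. The poles are the eigenvalues of $M$, the point $-J$, and the $n_0$ zeros of $PK$. By (7) and (8), the right side of (10) is at least
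$$
0.332\,n-(n_0+1)\log2\ge n/5 .
$$
By (9), the left side is at most $18J/\delta$. Thus $J\ge n\delta/90$, which proves (a).

(b) The lower bound follows from (a) with $n_0=0$ and from $J\ge1/2$, which also covers $n<6$.

For the upper bound, suppose that $\|T\|_\infty,\|sT\|_\infty\le A$ with $A\ge1$. Take $P=1/s$ and $k=2A$. Then $|s+k-sT|\ge|s+k|/2$ in the closed right half-plane, so the loop is internally stable. From
$$
\frac{S_c}s=\frac{1-T}{s+k-sT},\qquad sT_c=\frac{ks}{s+k-sT},
$$
we obtain
$$
J\le4A. \tag{11}
$$
Lemma 4(a) with $q=n$ completes the proof. ∎

### B. The Gain of Time-Invariant Generic Internal Models

A second obstruction applies to time-varying filters as well.

**Lemma 5.** *Every internal model of order $m\le8e^{\sqrt n}$ has gain $\kappa\ge c\,\Omega\log n$.*

*Proof.* Assume that $\kappa<\infty$. Since $\kappa\ge1$, it suffices to treat large $n$.

The measures $\mu_\theta$ in (4) form a space of dimension at most $m$. By Auerbach's lemma, this space has a basis of unit vectors whose coordinate functionals have norm one. Let $\bar\mu$ be the sum of the total variation measures of the basis vectors. Its mass is at most $m$, and $\|\mu_\theta\|\le\kappa$ implies $|\mu_\theta|\le\kappa\bar\mu$.

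For $\phi\in\mathbb U_n$, apply Lemma 1 to $v=\dot\phi$. With the resulting $\theta$,
$$
|\dot\phi(0)|=\Big|\int\phi\,d\mu_\theta\Big|\le2\kappa+\kappa\int(|\phi|-2)_+\,d\bar\mu . \tag{12}
$$

Set $R=\frac1{16}\log n$ and
$$
\psi(t)=\cos\Big(\tfrac12\sqrt{t^2-8Rt}\Big)\Big(\frac{\sin(t/4)}{t/4}\Big)^2 .
$$
This function is entire of exponential type one. It satisfies
$$
|\psi(t)|\le1\ \ (t\le0),\qquad\dot\psi(0)=R,\qquad\|\psi\|_{L^1}\le4\pi\cosh2R .
$$
By the Paley–Wiener theorem and Fourier inversion, $\psi(t)=A\,\mathbb E\cos(\omega t+\varphi)$ for a random pair $(\omega,\varphi)$ with $0\le\omega\le1$ and a constant $A\le4n^{1/8}$.

Draw $n$ independent copies and put $\phi(t)=\frac An\sum_j\cos(\omega_jt+\varphi_j)$. By Hoeffding's inequality, each of the events $|\dot\phi(0)-R|>1$ and, for fixed $t$, $|\phi(t)-\psi(t)|>1$ has probability at most
$$
\epsilon=2\exp(-n^{3/4}/32).
$$
Since $|\phi|\le A$, the last integral in (12) has expectation at most $mA\epsilon$.

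For large $n$, $(mA+1)\epsilon<1$. Some outcome then has that integral at most one and $\dot\phi(0)\ge R-1$. Inequality (12) gives $3\kappa\ge R-1$. ∎

**Theorem 2.** *For $4n\le m\le8e^{\sqrt n}$,*
$$
\kappa_{\rm TI}(n,m)\asymp\Omega\Big(\frac{n^2}m+\log n\Big).
$$
*The upper bound is attained by any controllable filter with characteristic polynomial $(s+\Omega)^m$ and a globally Lipschitz, time-invariant readout.*

*Proof.* Consider a model with constant $(M,N)$ and finite gain $\kappa$. Choose $n$ distinct frequencies in the interval of Theorem 1(a). Lemma 1 supplies a tuned $\theta$ with $\|T\|_\infty,\|sT\|_\infty\le\kappa$. By (11) and Theorem 1(a), $4\kappa\ge n^2/(9000m)$ for $n\ge6$. Lemma 5 supplies the logarithmic term and also covers $n<6$.

For the upper bound, take the stated filter, and let $\kappa$ be the bound in Lemma 4(b) for $q=2n$. Controllability makes $\mathcal N$ a norm, so
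$$
|\eta|_*=\max\{|\theta\eta|:\mathcal N(\theta)\le\kappa\}
$$
is finite. It satisfies the second inequality of (5) by definition.

If $w,w'\in\mathbb U_n$, then $w-w'$ has at most $2n$ frequencies. Lemma 4(b) gives a $\theta$ tuned to all of them with $\mathcal N(\theta)\le\kappa$. Since $\theta\eta[w-w']=w-w'$, the first inequality of (5) holds too. Lemma 2 completes the proof. ∎

**Remark 2.** Persistent excitation does not remove the term $n^2/m$. The frequencies in the proof can be spaced by $\Omega/(50m)$, and their amplitudes and phases can be restricted to any nonempty open set. Indeed, in Lemma 1 one may compare $w_0+\epsilon v$ with $w_0$, for an interior point $w_0$ and small $\epsilon$, and scale $y$ by $\epsilon$.

### C. A Periodic Internal Model

By Theorem 2, a time-invariant filter needs about $n^2/\log n$ states to reach the logarithmic floor. The next construction samples the past signal at about $n^2$ frequencies but stores only $7n$ mixtures of the samples.

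**Theorem 3.** *For every $n\ge2$, there is an internal model of order at most $8n$ with gain at most $C\Omega\log n$. Its matrix $M$ is constant, $N(t)$ is a periodic trigonometric polynomial, and its readout has the form (6). Consequently,*
$$
\kappa_{\rm TV}(n,m)\asymp\Omega\log n\qquad\text{for }8n\le m\le8e^{\sqrt n}.
$$

*Proof.* The lower bound is Lemma 5, and unused states may always be added. For $n$ below any absolute threshold, Theorem 2 with $m=4n$ gives the upper bound. Assume therefore that $n$ is large, and set $a=1/(4n)$.

*Step 1: sampling rational functions.* Let $\mathcal F$ be the set of functions
$$
F(s)=\frac{r(s)}{\prod_{j=1}^{2n}(s^2+\omega_j^2)},
$$
where $r$ is a real polynomial of degree below $4n$ and $\omega_j\in[0,1]$, with repetitions allowed. Put $\|F\|_a=\sup_{\operatorname{Re}s=a}|F(s)|$. For $v\in\mathbb U_{2n}$, the transform
$$
F_v(s)=\int_0^\infty e^{-s\tau}v(-\tau)\,d\tau
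$$
belongs to $\mathcal F$.

The maximum principle gives $|F|\le\|F\|_a$ for $\operatorname{Re}s\ge a$. Let $\lambda_1,\dots,\lambda_{4n}$ be the roots of the denominator. The factors $(s-\lambda_j)/(s-2a-\lambda_j)$ have modulus one on $\operatorname{Re}s=a$. Applying the maximum principle to their product with $F$ yields
$$
|F(s)|\le\|F\|_a\prod_{j=1}^{4n}\Big|\frac{s-2a-\lambda_j}{s-\lambda_j}\Big|,\qquad\operatorname{Re}s\le a. \tag{13}
$$
For $|s|\ge2$, the product is at most $(1+2a)^{4n}\le e^2$. The maximum principle for $sF(s)$ outside the disc then gives
$$
|F(s)|\le2e^2\|F\|_a/|s|,\qquad|s|\ge2. \tag{14}
$$
In particular, the supremum $\|F\|_a$ is attained where $|\operatorname{Im}s|\le15$.

For $a-a/(8n)\le\operatorname{Re}s\le a$, the product in (13) is at most $C$. Cauchy's estimate gives $|F'|\le Cn^2\|F\|_a$ on $\operatorname{Re}s=a$. Hence, with $\varpi=c/n^2$ and $L=\lceil15/\varpi\rceil$,
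$$
\max_{0\le l\le L}|F(a+il\varpi)|\ge\tfrac12\|F\|_a\qquad(F\in\mathcal F). \tag{15}
$$

*Step 2: modulation.* Let $\alpha_{jl},\beta_{jl}$ be independent standard Gaussian variables. For $j=1,\dots,7n$, define
$$
\dot\xi_j=-a\xi_j+N_j(t)u,\qquad N_j(t)=\sum_{l=0}^L(\alpha_{jl}\cos l\varpi t+\beta_{jl}\sin l\varpi t). \tag{16}
$$
With $F_l=F(a+il\varpi)$, put
$$
Z_j(t,F)=\sum_{l=0}^L\Big(\alpha_{jl}\operatorname{Re}\big(e^{il\varpi t}F_l\big)+\beta_{jl}\operatorname{Im}\big(e^{il\varpi t}F_l\big)\Big).
$$
Direct integration shows that $\xi_j[v](t)=Z_j(t,F_{v(t+\cdot)})$. We claim that some choice of coefficients, all of modulus at most $n$, satisfies
$$
\max_j|Z_j(t,F)|\ge n^{-37}\|F\|_a\qquad\text{for all }t\text{ and all }F\in\mathcal F. \tag{17}
$$

There are $O(n^3)$ coefficients, so the event $E$ that all have modulus at most $n$ has probability tending to one. On $E$, both $Z_j$ and $\partial_tZ_j$ are linear functionals of $F$ bounded by $Cn^3\|F\|_a$, whether or not $F\in\mathcal F$.

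Let $\epsilon=n^{-40}$ and $\|F\|_a=1$. Round the $\omega_j$ to a grid of mesh $c\epsilon/n^2$, keeping $r$ fixed. On the line $\operatorname{Re}s=a$, this multiplies $F$ by a factor within $\epsilon$ of one. The rounded functions lie in at most $(Cn^2/\epsilon)^{2n}$ real linear spaces of dimension $4n$. The unit sphere of each has an $\epsilon$-net with at most $(3/\epsilon)^{4n}$ points. Also take an $\epsilon$-net of one period $[0,2\pi/\varpi]$.

This produces at most $(Cn^2/\epsilon)^{6n+1}$ pairs $(t,F)$ with $F\in\mathcal F$ and $\|F\|_a=1$. On $E$, passing from an arbitrary pair with $\|F\|_a=1$ to a suitable net pair changes each $Z_j$ by at most $C_1n^3\epsilon$, where $C_1\ge1$ is absolute.

At a net pair, the $Z_j$ are independent centered Gaussians with variance at least $1/4$, by (15). The probability that $\max_j|Z_j|\le2C_1n^3\epsilon$ at some net pair is therefore at most
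$$
(Cn^2/\epsilon)^{6n+1}(Cn^3\epsilon)^{7n}=C^{13n+1}n^{42-7n}.
$$
This tends to zero, which proves (17). Fix such coefficients.

*Step 3: a short time-invariant filter.* Let
$$
D=\lceil41\log_2n\rceil,\qquad S_0(s)=\Big(\frac s{s+6}\Big)^D,\qquad T_0=1-S_0 .
$$
Realize $T_0$ as the output $\theta_0\eta_0$ of a stable filter of order $D$ driven by $u$. Bernstein's inequality and Lemma 3, after rescaling $s$ by six, give $\|T_0\|_1+\|sT_0\|_1\le CD$.

For $v=\sum_lc_le^{i\nu_lt}\in\mathbb U_{2n}$, the residue theorem gives
$$
v(0)-\theta_0\eta_0[v](0)=\sum_lc_lS_0(i\nu_l)=\frac1{2\pi i}\oint_{|s|=2}S_0(-s)F_v(s)\,ds .
$$
On the contour, $|S_0(-s)|\le2^{-D}$. By (14),
$$
|v(0)|\le|\theta_0\eta_0[v](0)|+15\cdot2^{-D}\|F_v\|_a . \tag{18}
$$

*Step 4: the readout.* Let $\eta=\operatorname{col}(\eta_0,\xi)$, whose dimension is $D+7n\le8n$. Define
$$
|\eta|_*=|\theta_0\eta_0|+15\cdot2^{-D}n^{37}\max_j|\xi_j| .
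$$
Apply (17) and (18) to $v=(w-w')(t+\cdot)$. This gives the first inequality in (5).

Since $|N_j|,|\dot N_j|\le Cn^3$ and $1/a=4n$, integration by parts in (16) gives $|\xi_j[\Lambda y]|\le Cn^4\|y\|$. Hence
$$
|\eta[\Lambda y](t)|_*\le\big(CD+C\,2^{-D}n^{41}\big)\|y\|\le C\log n\,\|y\| .
$$
Lemma 2 completes the proof. ∎

### D. Global Nonlinear Regulation

The following minimum-phase condition is used only in this subsection.

**Assumption 1.** There are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$, and a smooth even function $\rho\ge1$, nondecreasing on $[0,\infty)$, such that solutions of the $z$-subsystem satisfy
$$
|z(t)|\le\beta(|z(t_0)|,t-t_0)+\gamma(E),
$$
$$
|g(z(t),e(t),t)|\le\beta(|z(t_0)|,t-t_0)+\Omega\rho(E)E
$$
for $t\ge t_0$, where $E=\sup_{[t_0,t]}|e|$.

This holds if the inverse dynamics are input-to-state stable with a gain that is linearly bounded near zero, and $g$ vanishes at the origin and is locally Lipschitz uniformly in $t$.

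**Theorem 4.** *Let Assumption 1 hold. Take the internal model of Theorem 2 or Theorem 3, and let $\kappa$ be its constant in (5). If $b_0k>\kappa+\Omega$, then under*
$$
u=\chi(t,\eta)-k\rho(e)e \tag{19}
$$
*every closed-loop solution is bounded and satisfies $e(t)\to0$ and $\hat w(t)-w(t)\to0$. This holds for every initial state and every $w\in\mathbb U_n$. In particular, $8n$ filter states and $k=C\Omega\log n/b_0$ suffice.*

*Proof.* The readout is measurable in $t$, globally Lipschitz in $\eta$, and zero at $\eta=0$. Carathéodory solutions therefore exist and are unique.

Substitute $u=w+(\dot e-g)/b$ in (2) and integrate by parts from $t_0$. Up to an exponentially decaying term, $b(\eta-\eta[w])(t)$ equals
$$
N(t)e(t)-\int_{t_0}^t\partial_\tau\big(\Phi(t,\tau)N(\tau)\big)e\,d\tau-\int_{t_0}^t\Phi(t,\tau)N(\tau)g\,d\tau . \tag{20}
$$
Expression (20) is a limit of vectors $\eta[\Lambda y](t)$, where $y$ approximates $(e,-g)$ truncated to $[t_0,t]$. By (5) and Lemma 2,
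$$
b|\hat w(t)-w(t)|\le\kappa\sup_{[t_0,t]}\max\{|e|,|g|\}+\epsilon_{t_0}(t), \tag{21}
$$
where $\epsilon_{t_0}$ decays exponentially.

Put $W=\rho(e)|e|$ and $\Delta=b(\hat w-w)+g$. Then $\dot e=-bk\rho(e)e+\Delta$, so $|e|$ decreases whenever $bkW>|\Delta|$. Let $\alpha=(\kappa+1)/(bk)<1$. Assumption 1 and (21) give
$$
\sup_{[0,t]}W\le\max\Big\{W(0),\ \alpha\sup_{[0,t]}W+c_0\Big\},
$$
where $c_0$ depends on the initial data but not on $t$. Thus $e$ is bounded. Assumption 1 then bounds $z$ and $g$, and (20) bounds $\eta$. In particular, the solution is complete.

Let $\bar W=\limsup_{t\to\infty}W$. Taking $t_0$ arbitrarily large gives $\limsup|g|\le\bar W$ and then $\limsup|\Delta|\le(\kappa+1)\bar W$. Hence $\bar W\le\alpha\bar W$, so $\bar W=0$. Finally, (21) gives $\hat w-w\to0$. ∎

The periodic regulator can be compared with Theorem 1 on the same plant and the same two channels.

**Corollary 1.** *Consider $\dot e=u-w+d$ and $u=\chi(t,\eta)-2\kappa(e+\nu)$, with the internal model of Theorem 3 and bounded continuous $d,\nu$. Then*
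$$
\limsup|e|\le2\|\nu\|_\infty+2\|d\|_\infty/\Omega .
$$
*If $d=0$, then $\limsup|u-w|\le8\kappa\|\nu\|_\infty\le C\Omega\log n\,\|\nu\|_\infty$.*

*Proof.* Inequality (21) holds with $b=1$ and $g=d$, and boundedness follows as in Theorem 4. For $\bar e=\limsup|e|$,
$$
\bar e\le\|\nu\|_\infty+\frac{\kappa\max\{\bar e,\|d\|_\infty\}+\|d\|_\infty}{2\kappa}.
$$
Since $\kappa\ge1$, the first bound follows. If $d=0$, then $\limsup|u-w|\le\kappa\bar e+2\kappa(\bar e+\|\nu\|_\infty)$, which gives the second. ∎

Peak gains dominate $H^\infty$ norms. Thus, for every time-invariant filter of order $8n$, one of the two normalized gains is at least $cn$ for some frequencies, even when the linear readout and $k$ are chosen knowing them. The periodic regulator keeps both below $C\log n$ without that knowledge.

## IV. Examples

Throughout this section, $\Omega=1$.

### A. A Modulated Carrier

The frequencies in Theorem 1 arise from a four-dimensional exosystem. For $j\ge3$, the signal
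$$
w(t)=(1+\cos\epsilon t)^j\cos\omega_0t
$$
is a polynomial in the exosystem state, as assumed in [7]. It has $n=2j+1$ frequencies $\omega_0+l\epsilon$, $|l|\le j$, all with nonzero amplitude.

Suppose that $0<\epsilon\le1/(50m)$ and that $\omega_0\in[5/8,7/8]$ is unknown. For each filter, some $\omega_0$ places all $n$ frequencies in the interval of Theorem 1(a). One unknown carrier frequency is therefore enough to force $J\ge cn^2/m$ on the integrator.

### B. The Canonical Internal Model

The constant in Theorem 1 is conservative, and a special case gives a realistic one. Let $m=2n$, let $p$ be the characteristic polynomial of $M$, and put $q=\prod_j(s^2+\omega_j^2)$. For distinct positive frequencies, tuning forces $1-T=q/p$.

Suppose that $\|1-T\|_\infty\le1$ is required for all such frequencies. Letting them tend to $0$ or to $1$ gives $|p(i\omega)|\ge\max\{\omega^2,|1-\omega^2|\}^n$. Hence
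$$
\|sT\|_\infty\ge-\operatorname{tr}M=\frac1\pi\int_{\mathbb R}\log\frac{|p(i\omega)|}{\omega^{2n}}\,d\omega\ge\frac{4n}\pi\log(1+\sqrt2)>1.12\,n .
$$
The filter $p=(s+1)^{2n}$ meets the requirement with $-\operatorname{tr}M=2n$.

### C. Known or Well-Separated Frequencies

The loss of margin disappears if the filter may depend on the frequencies. Take $p(s)=q(s+1/n)$ and $T=1-q/p$. Then $|1-T|\le1$, and telescoping the product gives $|T(i\omega)|\le4/|\omega|$ for $|\omega|\ge2$. By (11), $J\le16$ for every $n$.

It also disappears if the points $\pm\omega_j$ are at least $\Delta$ apart and $m\ge20/\Delta$. Let $\ell=\lceil9/\Delta\rceil$ and $Q(\zeta)=\big((1+\dots+\zeta^{\ell-1})/\ell\big)^2$, so that $|Q(e^{i\vartheta})|\le\min\{1,\pi^2/(\ell\vartheta)^2\}$. Seek
$$
T=(1+\zeta)\sum_jc_jQ(\zeta e^{-i\vartheta_j}),
$$
with the sum over all $2n$ interpolation points. The matrix $Q(e^{i(\vartheta_l-\vartheta_j)})$ has unit diagonal and off-diagonal row sums at most $\pi^4/243<1/2$. The interpolation problem thus has a unique solution, with $|c_j|\le2$, and $T$ is real by symmetry. Both $T$ and $sT$ are bounded by an absolute constant, so $J\le C$. The spacing of order $1/m$ in Remark 2 is therefore the correct scale.

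## V. Conclusion

For $n$ unknown frequencies in $[0,\Omega]$, a fixed time-invariant filter of order $m$ incurs a penalty of order $n^2/m$. Neither exact tuning of a linear readout nor a memoryless nonlinear readout removes it, and a single repeated pole at $-\Omega$ attains it. A periodic filter of order $8n$ reduces the internal model gain to order $\Omega\log n$, which is optimal among linear filters of order at most $8e^{\sqrt n}$.

The results are scaling laws, and their constants have not been optimized. The modulation (16) is not explicit, its time constant is $4n/\Omega$, and evaluating (6) is a nonconvex problem. For nonlinear readouts, the lower bounds concern the gain (3); they do not show that every smaller feedback gain is destabilizing. The global theorem is limited to relative degree one, because the readouts are Lipschitz and cannot be differentiated in a backstepping design. An explicit modulation with an efficient readout remains to be found.
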